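# Optimal Guarantees for Ensembling under Arbitrary Losses, with Applications to Quantile Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must a stacked ensemble lose to the best of its $m$ candidates after $n$ validation points? The classical answers are $(\log m)/n$ for mixable losses and $\sqrt{(\log m)/n}$ for losses such as the absolute error. We determine the answer, up to universal constants, for an arbitrary loss satisfying a mild regularity condition. For $r=(\log m)/n\le1$ it is $\omega(r)$, where $\omega$ compares the Bayes risks of two outcome distributions with that of their midpoint. The rate is the same for independent data, for stationary time series without mixing assumptions, and for adversarial sequences. For bounded losses and independent data, a blend of two candidates attains it with high probability.

We then treat the mean quantile loss on $q$ levels. The optimal rate is $r+\sqrt r/q$ against the best forecaster, and $r^{2/3}+\sqrt{r/q}$ against the best choice of one forecaster per level. Weighted averages of quantiles cannot beat $\sqrt r$, however the weights are learned.

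## 1. Introduction

Stacked generalization (Wolpert, 1992) learns from held-out data how to combine the predictions of several models. Its guarantees are oracle inequalities, which bound the risk of the ensemble by that of the best candidate plus a remainder.

Hasson et al. (2023), extending van der Laan et al. (2007), proved such an inequality for selection from a finite-dimensional family of learned stackers. They used it to motivate a method for probabilistic forecasting whose weights may vary across quantile levels. Their work leaves three questions. What is the smallest remainder that any stacker can achieve for a given loss? Does that remainder survive in time series? What does it cost to treat quantile levels separately?

The first question is older than that paper. In the sequential setting, Haussler et al. (1998) found the optimal order for two classes of losses and left general losses open. This paper answers all three questions up to universal constants.

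1. **One formula for all losses** (Theorem 4.1). The optimal remainder is $\omega((\log m)/n)$ for i.i.d., stationary and adversarial data alike. No convexity or curvature is assumed, and the constants do not depend on the range of the loss. The main step (Theorem 5.1) shows that combining any number of predictions is no harder, up to constants, than combining two.
2. **The price of varying across quantiles** (Theorem 6.1). We find the optimal remainder for the mean quantile loss as a function of $n$, $m$, the number of levels, and the number of groups of levels that the oracle treats separately. An explicit rule based on sorting attains it.

Sections 2 and 3 review earlier work and fix notation. Section 4 states the main theorem, and Section 5 reduces it to three inequalities. Section 6 treats forecasting. The remaining proofs are in Appendix A.

## 2. Related Work

**Optimal Rates of Aggregation.** Tsybakov (2003) established the optimal rates for squared loss. Vovk (1998) characterized the bounds $cL^*+a\log m$ that a sequential learner can guarantee for all $m$, where $L^*$ is the best candidate's total loss. The case $c=1$ defines mixability, which van Erven et al. (2012) expressed as a comparison between the Bayes risk and Shannon entropy. Our modulus is a quantitative form of that comparison.

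The closest work is Audibert (2009). It gives upper bounds for general losses under a variance inequality and lower bounds by Assouad's method, and matches them for particular losses. Van Erven et al. (2015) give sufficient conditions for intermediate rates, and Abernethy et al. (2009) relate regret to gaps in Jensen's inequality. To our knowledge, bounds that match for every loss and all $n\ge\log m$ were not known.

**Guarantees with High Probability.** Optimal deviation bounds are known for strongly convex and exp-concave losses (Audibert, 2007; Lecué and Rigollet, 2014; van der Hoeven et al., 2023). Audibert's star estimator and the midpoint estimator of Kanade et al. (2024) use two candidates, as our rule does.

**Ensembling Quantile Forecasts.** The continuous ranked probability score, which corresponds to a continuum of levels, is mixable (V'yugin and Trunov, 2019). Berrisch and Ziel (2023) learn level-dependent weights and obtain fast rates under distributional assumptions. Kim et al. (2026) study the different goal of competing under many proper losses at once. Sorting is a standard repair for crossing quantiles (Chernozhukov et al., 2010), and it never increases the quantile loss (Fakoor et al., 2023). We quantify its gain and use it to cancel a variance term, as Neu and Zhivotovskiy (2020) did with the gain from abstention.

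**Borrowed Tools.** Describing rates by a two-point modulus goes back to Donoho and Liu (1991), and our dual quantity resembles the decision-estimation coefficient of Foster et al. (2021). We also use the interval algorithm of Han and Hoshi (1997), the stable-weight identity behind Ruelle's (1987) probability cascades, and averaging over suffixes of a stationary sequence (as in Han et al., 2021).

## 3. Preliminaries and Notation

Let $\ell:\mathcal A\times\mathcal Y\to[0,\infty)$ be a loss on predictions $\mathcal A$ and outcomes $\mathcal Y$. We impose one regularity condition throughout. Each function $\ell(a,\cdot)$ is bounded and measurable, and either $\mathcal Y$ is finite or these functions form a totally bounded set in the supremum norm. This covers continuous losses on compact spaces, and unbounded losses on finite alphabets such as the logarithmic loss.

A *mixed prediction* is a finitely supported distribution on $\mathcal A$, and its loss is the expected loss. For a convex loss it may be replaced by its mean. For a finitely supported law $P$ on $\mathcal Y$, let
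$$H(P)=\inf_a\sum_yP(y)\ell(a,y)$$
be the Bayes risk and $\operatorname{Ent}(P)$ the Shannon entropy. The function $H$ is concave and bounded. Logarithms are natural, and $Pg$ denotes the expectation of $g$ under $P$.

For bounded $g$, the minimax theorem gives
$$\inf_{a\text{ mixed}}\ \sup_y\,[\ell(a,y)-g(y)]=\sup_P\,[H(P)-Pg].\tag{1}$$
It applies because one player has finitely many pure strategies, after passing to a finite net if necessary. Approximate minimizers can be chosen measurably, by taking the first suitable rational mixture from a countable dense set of predictions.

In round $t$, the candidates predict $x_t=(a_{t1},\dots,a_{tm})\in\mathcal A^m$. A *stacker* maps the past rounds and $x_t$ to a mixed prediction $\hat a_t$, and then $y_t$ is revealed. Define
$$V_{\rm iid}(n,m)=\inf_{\text{stackers}}\ \sup\Big\{\mathbb E\,\ell(\hat a_{n+1},y_{n+1})-\min_j\mathbb E\,\ell(a_{n+1,j},y_{n+1})\Big\},$$
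where the supremum is over i.i.d. sequences $(x_t,y_t)$ for which the minimum is finite. The *excess risk* is the same difference, with the first expectation conditioned on the first $n$ rounds.

Define $V_{\rm stat}(n,m)$ likewise, with the supremum over all stationary sequences. This allows base learners that are refitted on a rolling window. Finally, let
$$V_{\rm adv}(n,m)=\inf_{\text{stackers}}\ \sup_{(x_t,y_t)_{t\le n}}\ \frac1n\Big\{\sum_{t=1}^n\ell(\hat a_t,y_t)-\min_j\sum_{t=1}^n\ell(a_{tj},y_t)\Big\}.$$

**Definition 3.1.** For finitely supported laws $P,Q$, put
$$\Gamma(P,Q)=H\Big(\frac{P+Q}2\Big)-\frac{H(P)+H(Q)}2 .$$
The Jensen–Shannon divergence $\operatorname{JS}(P,Q)$ is the same expression with $\operatorname{Ent}$ in place of $H$. The *modulus* of the loss is
$$\omega(r)=\sup\big\{\mathbb E\,\Gamma(P_\xi,Q_\xi):\ \mathbb E\operatorname{JS}(P_\xi,Q_\xi)\le r\big\},$$
where the supremum is over pairs of laws indexed by a finitely valued random variable $\xi$.

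Thus $\omega(r)$ is the most that a fair bit carrying $r$ nats about the outcome can reduce the Bayes risk. The function $\omega$ is finite, nondecreasing and concave, with $\omega(0)=0$. For $\lambda\ge0$, let
$$G(\lambda)=\sup_{P,Q}\,[\Gamma(P,Q)-\lambda\operatorname{JS}(P,Q)]=\sup_{r\ge0}\,[\omega(r)-\lambda r].$$
This function is nonnegative and nonincreasing. Taking a supergradient of $\omega$ gives
$$\omega(r)=\min_{\lambda\ge0}\,[\lambda r+G(\lambda)]\qquad(r>0).\tag{2}$$

## 4. Main Theorem

**Theorem 4.1.** *Let $m\ge2$, $n\ge\log m$ and $r=(\log m)/n$. For every loss as in Section 3,*
$$\frac{\omega(r)}{32}\ \le\ V_{\rm iid}(n,m)\ \le\ V_{\rm stat}(n,m)\ \le\ V_{\rm adv}(n,m)\ \le\ 22\,\omega(r).$$
*For i.i.d. data, the modulus also governs deviations:*

1. *Suppose $\ell\le1$. Let $\beta\in(0,1)$ and $u=\log(2m^2/\beta)/n$. There is a stacker that selects two candidates, blends their predictions, and has excess risk at most $22(\omega(u)+u)$ with probability at least $1-\beta$.*
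2. *Suppose $0<u\le1/4$ and $\omega(u)>0$. For every stacker, there is a law under which its excess risk is at least $\omega(u)/2$ with probability at least $e^{-8nu}/4$.*

Concavity gives $\omega(u)\ge u\,\omega(1)$ for $u\le1$. The extra term $u$ in item 1 therefore does not change the order for a fixed loss with $\omega\not\equiv0$. We note three consequences.

**Every exponent occurs.** Logarithmic and bounded squared loss have $\omega(r)\asymp r$, and the zero-one loss has $\omega(r)\asymp\sqrt r$. For $\gamma\in(0,1)$, consider
$$\ell(a,y)=a^\gamma+\gamma a^{\gamma-1}(y-a),\qquad a\in(0,1],\ y\in\{0,1\}.$$
Its Bayes risk at Bernoulli$(p)$ is $p^\gamma$. For the parameters $p\pm h$ we have $\Gamma\le h^2p^{\gamma-2}\le(h^2/p)^\gamma\lesssim\operatorname{JS}^\gamma$, with equality in order at $h=p$. Hence the optimal rate is $r^\gamma$.

**Fast rates require mixability, even for i.i.d. data.** If $V_{\rm iid}(n,2)=O(1/n)$, then concavity gives $\omega(r)\le\lambda r$ for some $\lambda>0$, so $G(\lambda)=0$. By Theorem 5.1 below, Vovk's mixability inequality then holds for mixed predictions with arbitrarily small error.

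**Finite-dimensional families.** In the setting of Hasson et al. (2023), the loss of the trained stacker with index $\alpha$ is Lipschitz in $\alpha$, which ranges over a bounded subset of $\mathbb R^d$. Condition on the training data and apply Theorem 4.1 to a $1/n$-net. This gives an oracle inequality with leading constant one and remainder
$$O\big(\omega(d\log n/n)+1/n\big).$$
Their bound for cross-validated selection has leading constant $1+2\delta$. When the oracle's risk is bounded away from zero, it yields an excess risk of order $n^{-1/2}$ at best.

## 5. Reduction to Two Candidates

For predictions $a_1,\dots,a_m$, positive weights $w$ summing to one, and $\lambda>0$, define the *mix loss*
$$g_{\lambda,w}(y)=-\lambda\log\sum_jw_je^{-\ell(a_j,y)/\lambda}.$$
Exponential weights succeed whenever some prediction nearly achieves the mix loss. Merging the candidates in pairs along a balanced tree would incur an error of order $G(\lambda)\log m$. The next theorem removes the factor $\log m$ at the price of doubling $\lambda$.

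**Theorem 5.1.** *Suppose $\lambda>0$ and $\lambda\ge5G(\lambda)$. For all $m$, $a_1,\dots,a_m$, $w$ and $\varepsilon>0$, there is a mixed prediction $a$ such that*
$$\ell(a,y)\le g_{2\lambda,w}(y)+12\,G(\lambda)+\varepsilon\qquad\text{for all }y.$$
*If $m=2$, then for every $\lambda>0$ there is also one with $\ell(a,y)\le g_{\lambda,w}(y)+5G(\lambda)+\varepsilon$ for all $y$.*

The proof perturbs the weights by stable random variables. The perturbed weights have bounded expected entropy, and their expected mix loss at $\lambda$ equals the original mix loss at $2\lambda$.

The second ingredient is an oracle inequality for a rule that rewards both accuracy and disagreement. Let $\ell_j\in[0,1]$ be the loss of candidate $j$ in one round, and put $\Delta_{ij}=\ell_i-\ell_j$. Write $\mathbb P_n$ for the average over $n$ i.i.d. rounds and $P$ for the expectation over a fresh round.

**Lemma 5.2.** *Let $0<\eta\le1/2$ and $u=\log(2m^2/\beta)/n$. Let $(\hat\imath,\hat\jmath)$ minimize $\mathbb P_n[\ell_i+\ell_j-\eta\Delta_{ij}^2]$ over all pairs, with $i=j$ allowed. With probability at least $1-\beta$,*
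$$\frac{P\ell_{\hat\imath}+P\ell_{\hat\jmath}}2-2\eta P\Delta_{\hat\imath\hat\jmath}^2\ \le\ \min_jP\ell_j+(\eta+\eta^{-1})u.$$

**Lemma 5.3.** *The bound $V_{\rm iid}(n,m)\ge\omega(r)/32$ and item 2 of Theorem 4.1 hold.*

These three results are proved in Appendix A.

*Proof (of Theorem 4.1).* Let $\lambda_*$ attain the minimum in (2), and put $\lambda=\lambda_*+5G(\lambda_*)+\varepsilon$. Then $G(\lambda)\le G(\lambda_*)\le\lambda/5$. In round $t$, apply Theorem 5.1 with
$$w_{tj}\propto\exp\Big(-\frac1{2\lambda}\sum_{t'<t}\ell(a_{t'j},y_{t'})\Big).$$
The mix losses telescope, and their sum is at most $\min_j\sum_t\ell(a_{tj},y_t)+2\lambda\log m$. Since $r\le1$,
$$V_{\rm adv}(n,m)\le2\lambda r+12G(\lambda_*)+\varepsilon\le22\,\omega(r)+3\varepsilon .$$
Let $\varepsilon\to0$.

Next take any sequential stacker and a stationary sequence. To predict in round $n+1$, run the stacker on the last $t-1$ rounds only, and mix its outputs uniformly over $t=1,\dots,n$. By stationarity, the expected loss of this mixture equals the stacker's expected average loss on rounds $1,\dots,n$. An expected minimum is at most the minimum of the expectations, so $V_{\rm stat}\le V_{\rm adv}$. The inequality $V_{\rm iid}\le V_{\rm stat}$ is immediate, and Lemma 5.3 supplies both lower bounds.

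For item 1, let $\lambda_*$ attain (2) at $u$, and put $\lambda=\max(1,\lambda_*)$. With equal weights on candidates $i$ and $j$, the mix loss is
$$\frac{\ell_i+\ell_j}2-\lambda\log\cosh\frac{\Delta_{ij}}{2\lambda}\ \le\ \frac{\ell_i+\ell_j}2-\frac{\Delta_{ij}^2}{10\lambda},$$
because $\log\cosh x\ge0.4x^2$ for $|x|\le1/2$. Select a pair by Lemma 5.2 with $\eta=1/(20\lambda)$. Blend it by the last part of Theorem 5.1 with $\varepsilon=u$. The quadratic terms cancel, so the excess risk is at most
$$5G(\lambda)+22\lambda u\le22(\omega(u)+u).\qquad\blacksquare$$

## 6. Case Study: Probabilistic Forecasting with Many Quantiles

### 6.1 Setup

Outcomes lie in $[0,1]$. A forecast is a vector $a\in[0,1]^q$ of quantiles at the levels $\tau_k=(k-\frac12)/q$. The loss is
$$\ell(a,y)=\frac1q\sum_{k=1}^q\rho_{\tau_k}(a_k,y),\qquad \rho_\tau(b,y)=\max\{\tau(y-b),(1-\tau)(b-y)\}.$$

To model how far an ensemble may vary across levels, split the levels into $s$ consecutive groups of equal size, where $s$ divides $q$. The oracle chooses one of the $m$ base learners for each group. Thus $s=1$ gives the best single learner, and $s=q$ gives the best learner at each level. Write $V^{(s)}$ for the minimax values of Section 3 against this oracle.

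**Theorem 6.1.** *Let $m\ge2$, $r=(\log m)/n\le1$ and $s_*=\min(s,r^{-1/3})$, and put*
$$\psi=s_*r+\frac{\sqrt{s_*r}}q .$$
*There is a universal constant $c>0$ such that*
$$c\,\psi\le V^{(s)}_{\rm iid}\le V^{(s)}_{\rm stat}\le V^{(s)}_{\rm adv}\le5\psi .$$
*The lower bound holds even when no base forecast has crossing quantiles.*

*In contrast, consider any rule that predicts $\sum_jw_{jk}a_{jk}$ at level $k$, where $a_{jk}$ is learner $j$'s forecast, $\sum_jw_{jk}=1$, and the weights are arbitrary functions of past rounds. Its worst-case expected excess risk on i.i.d. data is at least $\sqrt r/128$, for every $q$ and $s$.*

The two extreme cases are as follows.

| Oracle | Optimal rate | Limit as $q\to\infty$ |
|---|---|---|
| Best single learner | $r+\sqrt r/q$ | $r$ |
| Best learner at each level | $r^{2/3}+\sqrt{r/q}$ | $r^{2/3}$ |

The second row concerns an average of $q$ regrets, one for each level, each against its own best learner. Any fixed level alone has minimax rate $\sqrt r$. The theorem shows that the levels cannot all be that hard at once.

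### 6.2 A Stacker That Pools and Sorts

For forecasts $a,b$, sort their $2q$ entries as $c_1\le\dots\le c_{2q}$, and define
$$(a\diamond b)_k=\frac{c_{2k-1}+c_{2k}}2 .$$
For a group $I$, let $\ell_I(a,y)=\frac sq\sum_{k\in I}\rho_{\tau_k}(a_k,y)$, which lies in $[0,1]$.

**Algorithm 1** (with parameter $0<\eta\le1$). In each round:

1. For each group $I$, weight each learner in proportion to $e^{-\eta L}$, where $L$ is its total past loss under $\ell_I$.
2. Form a forecast $a$ by drawing a learner from these weights for each group and copying its quantiles there. Form an independent copy $b$.
3. Predict $a\diamond b$, or its expectation over the draws.

The output never has crossing quantiles. The analysis rests on the following gain from sorting.

**Lemma 6.2.** *Let $N(z)$ be the number of levels $k$ at which exactly one of $a_k,b_k$ is at most $z$. For every $y$,*
$$\ell(a\diamond b,y)\le\frac{\ell(a,y)+\ell(b,y)}2-\frac1{9q^2}\int_0^1N(z)^2\,\mathbf 1\{N(z)\ge2\}\,dz .$$

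**Remark 6.3.** A round may be a backtest window containing many items and timestamps, with the loss averaged over them. Running Algorithm 1 on each coordinate gives the same upper bound, even if the oracle also varies across coordinates. Copying one coordinate to all the others gives the same lower bound.

**Remark 6.4.** To compete with the best convex weights in each group, use as learners the at most $(n+1)^m$ weight vectors with entries in $n^{-1}\mathbb Z$. The upper bound then holds with $r=m\log(n+1)/n$, provided this is at most one, plus a rounding error $m/n$. For fixed $m$ and large $q$, Algorithm 1 thus approaches the best weighted average polynomially faster than any rule that outputs a weighted average.

## 7. Conclusion

For any loss, the worst-case price of ensembling is determined by pairs of outcome distributions, and serial dependence does not change its order. For the mean quantile loss, adding levels lowers the price. Letting the oracle vary across many levels raises it from $r$ to $r^{2/3}$. We have not optimized the constants. For a general loss, the stacker must solve the minimax problem (1), whose computational cost we leave open.

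## A. Omitted Proofs

### A.1 From Two Candidates to Many

Fix $\lambda>0$, and write $G=G(\lambda)$ and $F=H-\lambda\operatorname{Ent}$. By the definition of $G$,
$$F\Big(\frac{P+Q}2\Big)\le\frac{F(P)+F(Q)}2+G.\tag{3}$$

**Lemma A.1.** *For finitely supported laws $P_1,\dots,P_m$ and a positive probability vector $\pi$,*
$$F\Big(\sum_j\pi_jP_j\Big)\le\sum_j\pi_jF(P_j)+G\Big(4+\frac{\operatorname{Ent}(\pi)}{\log2}\Big).$$

*Proof.* Partition $[0,1)$ into half-open intervals $I_j$ of length $\pi_j$, and set $Q(x)=P_j$ on $I_j$. Let $Q_t(x)$ be the average of $Q$ over the dyadic interval of length $2^{-t}$ containing $x$. In particular, $Q_0=\sum_j\pi_jP_j$.

Let $E_t$ be the union of the dyadic intervals of length $2^{-t}$ that lie in no single $I_j$. Outside $E_t$ we have $Q_t=Q_{t+1}=Q$. Applying (3) on each interval of $E_t$ gives
$$\int F(Q_t)\le\int F(Q_{t+1})+G\,|E_t|.$$

At most two of these intervals meet a given $I_j$, so $|E_t\cap I_j|\le\min(\pi_j,2^{1-t})$. Splitting the sum at $t=\lceil\log_2(2/\pi_j)\rceil$ yields
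$$\sum_{t\ge0}|E_t\cap I_j|\le\pi_j\big(\log_2(1/\pi_j)+4\big).$$
Finally, $F$ is bounded on the convex hull of the $P_j$ and $|E_t|\to0$, so $\int F(Q_t)\to\sum_j\pi_jF(P_j)$. Summing over $t$ proves the claim. ∎

*Proof (of Theorem 5.1).* Fix a finitely supported law $P$, and write $\ell_j=\ell(a_j,\cdot)$.

*Step 1: a bound for fixed weights.* Let $W$ be any positive probability vector and $g=g_{\lambda,W}$. The numbers $P(y)W_je^{(g(y)-\ell_j(y))/\lambda}$ form a joint law of $(j,y)$ whose second marginal is $P$. Factor this law as $\pi_jP_j(y)$. Taking the expectation of
$$g(y)-\ell_j(y)=\lambda\log\frac{\pi_jP_j(y)}{W_jP(y)}$$
gives
$$Pg=\sum_j\pi_j\big[P_j\ell_j-\lambda\operatorname{Ent}(P_j)\big]+\lambda\operatorname{Ent}(P)+\lambda\operatorname{KL}(\pi\|W).$$
Each bracket is at least $F(P_j)$. Lemma A.1 therefore implies
$$H(P)\le Pg_{\lambda,W}+G\Big(4+\frac{\operatorname{Ent}(\pi)}{\log2}\Big)-\lambda\operatorname{KL}(\pi\|W).\tag{4}$$
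If $m=2$, then $\operatorname{Ent}(\pi)\le\log2$. In that case (1) and (4) prove the last assertion of the theorem.

For general $m$, Jensen's inequality gives
$$\tfrac14\operatorname{Ent}(\pi)-\tfrac34\operatorname{KL}(\pi\|W)=\sum_j\pi_j\log\frac{W_j^{3/4}}{\pi_j}\le\log\sum_jW_j^{3/4}.$$
Since $3G/\log2\le5G\le\lambda$, inserting this into (4) yields
$$H(P)\le Pg_{\lambda,W}+4G\Big(1+\log_2\sum_jW_j^{3/4}\Big).\tag{5}$$

*Step 2: stable weights.* Let $Z,Z_1,\dots,Z_m$ be independent inverse squares of standard normal variables. Their Laplace transform is $e^{-\sqrt{2t}}$, so
$$\sum_jb_j^2Z_j\overset d=\Big(\sum_jb_j\Big)^2Z\qquad\text{for all }b_j\ge0.\tag{6}$$
Put $W_j=w_j^2Z_j/\sum_iw_i^2Z_i$. Since $\mathbb E|\log Z|<\infty$, two applications of (6) give
$$\mathbb E\,g_{\lambda,W}(y)=-\lambda\,\mathbb E\log\sum_jw_j^2e^{-\ell_j(y)/\lambda}Z_j+\lambda\,\mathbb E\log\sum_jw_j^2Z_j=g_{2\lambda,w}(y).\tag{7}$$

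Also by (6), $W_j$ has the law of
$$\frac{w_j^2C^2}{w_j^2C^2+(1-w_j)^2},$$
where $C$ is standard Cauchy. Suppose $w_j\le1/2$. Using $\Pr(|C|>x)\le2/(3x)$, we obtain
$$\mathbb E\,W_j^{3/4}\le\mathbb E\min\{1,(2w_j|C|)^{3/2}\}\le\int_0^1\frac{4w_j}{3x^{2/3}}\,dx=4w_j .$$
The same bound is trivial when $w_j>1/2$. Hence $\mathbb E\sum_jW_j^{3/4}\le4$.

*Step 3: averaging.* Take expectations in (5), and use (7) and the concavity of the logarithm. This gives $H(P)\le Pg_{2\lambda,w}+12G$ for every $P$. Identity (1) completes the proof. ∎

### A.2 Selecting a Pair

*Proof (of Lemma 5.2).* Let $*$ denote a minimizer of $P\ell_j$. Compare the selected pair with $(\hat\imath,*)$ and with $(*,\hat\jmath)$, and average the two inequalities:
$$\tfrac12\mathbb P_n[\Delta_{\hat\imath*}+\eta\Delta_{\hat\imath*}^2]+\tfrac12\mathbb P_n[\Delta_{\hat\jmath*}+\eta\Delta_{\hat\jmath*}^2]\le\eta\,\mathbb P_n\Delta_{\hat\imath\hat\jmath}^2 .\tag{8}$$

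We have $e^{x-x^2}\le1+x$ for $x\ge-1/2$, and $e^x\le1+2x$ for $x\in[0,1]$. So every random variable $\Delta$ with $|\Delta|\le1$ satisfies
$$Pe^{-\eta\Delta-\eta^2\Delta^2}\le e^{-\eta P\Delta},\qquad Pe^{\Delta^2}\le e^{2P\Delta^2}.$$
Apply Markov's inequality and a union bound over at most $2m^2$ events. With probability at least $1-\beta$, for all $i,j$,
$$P\Delta_{i*}\le\mathbb P_n[\Delta_{i*}+\eta\Delta_{i*}^2]+u/\eta,\qquad \mathbb P_n\Delta_{ij}^2\le2P\Delta_{ij}^2+u .$$
Substituting these bounds into (8) proves the lemma. ∎

### A.3 Lower Bounds

*Proof (of Lemma 5.3).* We use the methods of Assouad and Le Cam. In both constructions the stacker is also shown the features, which can only help it.

*Expected risk.* Take random pairs $(P^1_\xi,P^2_\xi)$ with $\mathbb E\operatorname{JS}\le r/16$, and put $v=\mathbb E\,\Gamma$. Let $d=\lfloor\log_2m\rfloor\ge(\log m)/2$. The feature is $(i,\xi)$, where $i$ is uniform on $\{1,\dots,d\}$ and independent of $\xi$.

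Under the parameter $\theta\in\{1,2\}^d$, the outcome has law $P_\xi^{\theta_i}$. Candidate $\theta$ makes a prediction that is $\varepsilon$-optimal for this law. Duplicate candidates to bring their number to $m$, and draw the true $\theta$ uniformly.

Let $p_i$ be the posterior probability that $\theta_i=1$ after $n$ rounds. Condition on those rounds and on the new feature $(i,\xi)$. The stacker's expected loss exceeds that of candidate $\theta$ by at least
$$H\big(p_iP^1_\xi+(1-p_i)P^2_\xi\big)-p_iH(P^1_\xi)-(1-p_i)H(P^2_\xi)-\varepsilon .$$
By concavity in $p_i$, this is at least $(1-|2p_i-1|)\,\Gamma(P^1_\xi,P^2_\xi)-\varepsilon$.

Conditioning on the other coordinates of $\theta$ can only increase the mutual information between $\theta_i$ and the sample. Given those coordinates, each round contributes at most $d^{-1}\mathbb E\operatorname{JS}$. The mutual information is thus at most $nr/(16d)\le1/8$, and Pinsker's inequality gives $\mathbb E(2p_i-1)^2\le1/4$.

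The new feature is independent of the sample, so the expected excess risk is at least $v/2-\varepsilon$. It follows that
$$V_{\rm iid}(n,m)\ge\tfrac12\,\omega(r/16)\ge\omega(r)/32 .$$

*Deviations.* Use the same construction with $d=1$, $\mathbb E\operatorname{JS}\le u$ and $2(v-\varepsilon)\ge\omega(u)$. Let $\mu_1,\mu_2$ be the two laws of one round. For any fixed predictor, the excess risks under $\mu_1$ and $\mu_2$ sum to at least $2(v-\varepsilon)$. So one of them is at least $\omega(u)/2$.

Since $\operatorname{KL}(\mu\|\nu)\ge\sum(\sqrt\mu-\sqrt\nu)^2$, the triangle inequality through the midpoint gives $\sum(\sqrt{\mu_1}-\sqrt{\mu_2})^2\le4u$. Equivalently, $\sum\sqrt{\mu_1\mu_2}\ge1-2u$. The probabilities, under the two laws, of an excess risk of at least $\omega(u)/2$ therefore sum to at least
$$\sum\min(\mu_1^{\otimes n},\mu_2^{\otimes n})\ge\tfrac12(1-2u)^{2n}\ge\tfrac12e^{-8nu}.\qquad\blacksquare$$

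### A.4 Quantile Forecasts

*Proof (of Lemma 6.2).* We use the identity
$$\rho_\tau(x,y)=\rho_\tau(1,y)+\int_0^1\mathbf 1\{x\le z\}\big(\tau-\mathbf 1\{y\le z\}\big)\,dz .\tag{9}$$
By convexity, $\ell(a\diamond b,y)$ is at most the average loss of the two forecasts $(c_{2k-1})_k$ and $(c_{2k})_k$.

Fix $z$, and put $A=\{k:a_k\le z\}$, $B=\{k:b_k\le z\}$, $T=|A|+|B|$ and $N=N(z)$. For the two sorted forecasts, the corresponding sets are initial segments of sizes $\lceil T/2\rceil$ and $\lfloor T/2\rfloor$. The total size is unchanged, so the terms of (9) that involve $y$ cancel when the two pairs are compared.

Every set $E$ of indices satisfies $\sum_{k\in E}\tau_k\ge|E|^2/(2q)$, with equality for initial segments. Applying this to $A\cup B$ and $A\cap B$ gives
$$\sum_{k\in A}\tau_k+\sum_{k\in B}\tau_k\ge\frac{T^2+N^2}{4q}.$$
For the sorted pair, the same sum equals $(T^2+\mathbf 1\{T\text{ odd}\})/(4q)$. Since $T$ and $N$ have the same parity, the average loss at threshold $z$ falls by at least
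$$\frac{N^2-\mathbf 1\{N\text{ odd}\}}{8q^2}\ge\frac{N^2}{9q^2}\,\mathbf 1\{N\ge2\}.\qquad\blacksquare$$

*Proof (of Theorem 6.1).* The two middle inequalities follow as in Section 5.

*Upper bound.* Fix a round of Algorithm 1, and let $\Delta_I=\ell_I(a,y)-\ell_I(b,y)$. Since $e^x\le1+x+x^2$ for $x\le1$, the weighted mean loss in group $I$ exceeds its mix loss at $\lambda=1/\eta$ by at most $\eta$ times the variance. That variance equals $\frac12\mathbb E\Delta_I^2$.

Let $v_I(z)\in[0,1]$ be the fraction of the levels in $I$ that are counted by $N(z)$, and put $v(z)=N(z)/q=s^{-1}\sum_Iv_I(z)$. By (9), $|\Delta_I|\le\int_0^1v_I$. Hence
$$\frac1s\sum_I\Delta_I^2\le\int_0^1\frac1s\sum_Iv_I^2\,dz\le\int_0^1\min(v,sv^2)\,dz .$$
By Lemma 6.2, the algorithm's loss exceeds the average of the $s$ mix losses by at most
$$\mathbb E\int_0^1\Big[\frac\eta2\min(v,sv^2)-\frac{v^2}9\,\mathbf 1\{N\ge2\}\Big]dz .$$

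Where $N\le1$, the integrand is at most $\eta s/q^2$. Where $N\ge2$, it is at most $\eta^2$, and it is nonpositive if $\eta\le2/(9s)$. Telescoping the mix losses in each group gives
$$V^{(s)}_{\rm adv}\le\frac r\eta+\frac{\eta s}{q^2}+\eta^2\,\mathbf 1\Big\{\eta>\frac2{9s}\Big\}.$$

If $s\le r^{-1/3}$, take $\eta=\min\{2/(9s),\,q\sqrt{r/s}\}$. The bound is then at most $5sr+2\sqrt{sr}/q\le5\psi$. Otherwise take $\eta=r^{1/3}$. Since $s/q^2\le1/s\le r^{1/3}$, the bound is at most $3r^{2/3}\le3\psi$.

*Lower bound: construction.* Put
$$h=\frac{\sqrt{s_*r}}{50}\le\frac1{50s_*},\qquad K=\lceil s_*/12\rceil,\qquad d=\lfloor\log_2m\rfloor .$$
Let $\kappa_1$ be a level in $[1/4,1/2]$, and set $\kappa_{l+1}=\kappa_l+\lceil2q/s_*\rceil/q$. The spacing lies in $[2/s_*,3/s_*]$, so $\kappa_1,\dots,\kappa_K$ are levels in $[1/4,3/4]$. A group has diameter less than $1/s_*$, so it meets at most one of the intervals $[\kappa_l-h,\kappa_l+h]$.

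Let the feature $(l,i)$ be uniform on $Kd$ cells, and reveal it to the stacker. Under $\theta\in\{\pm1\}^{K\times d}$, the outcome is $0$ with probability $p=\kappa_l+\theta_{li}h$ and is $1$ otherwise. The conditional risk of $a_k$ at level $\tau_k$ is a constant plus $a_k(p-\tau_k)$. It is minimized at $a_k=\mathbf 1\{\tau_k>p\}$.

Learner $\sigma\in\{\pm1\}^d$ predicts $\mathbf 1\{\tau_k>\kappa_l+\sigma_ih\}$, which is nondecreasing in $k$. On the groups that meet $[\kappa_l-h,\kappa_l+h]$, the oracle can use the learner $\sigma=(\theta_{li})_i$. In cell $(l,i)$, all learners are optimal at the levels outside that interval. The oracle therefore attains the Bayes risk.

*Lower bound: testing.* In cell $(l,i)$, the excess risks of any forecast under the two values of $\theta_{li}$ sum to at least
$$\frac1q\sum_k\big(h-|\tau_k-\kappa_l|\big)_+\ge\max(h/q,\,h^2).$$
The first bound comes from the level $\kappa_l$ itself. For the second, write $qh=j+\phi$ with $j$ an integer and $\phi\in[0,1)$. The left side then equals $(j^2+2j\phi+\phi)/q^2\ge h^2$.

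Flipping $\theta_{li}$ changes the law of the sample by a Kullback–Leibler divergence of at most
$$\frac{24h^2n}{Kd}\le\frac{576\,h^2}{s_*r}<\frac12 .$$
The total variation distance is thus at most $1/2$. Averaging over $\theta$ and over cells gives
$$V^{(s)}_{\rm iid}\ge\tfrac14\max(h/q,h^2)\ge c\,\psi .$$

*Weighted averages.* For the binary zero-one loss, the laws Bernoulli$(\frac12\pm\frac{\sqrt r}2)$ have $\Gamma=\sqrt r/2$ and $\operatorname{JS}\le r$. By Theorem 4.1, the minimax excess risk for that loss is at least $\sqrt r/64$.

Take any instance of that problem, with predictions $b_j\in\{0,1\}$ and label $y$. In each round, with probability $1/2$ and independently of everything else, flip $y$ and all the $b_j$. Let learner $j$ report its resulting bit at every level.

Put $p_k=\sum_jw_{jk}b_j$. A weighted-average rule predicts $p_k$ without a flip and $1-p_k$ with one. Averaging over the current flip gives the loss
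$$\tfrac12\big[\rho_{\tau_k}(p_k,y)+\rho_{\tau_k}(1-p_k,1-y)\big]=\tfrac12|p_k-y| .$$
In the same way, each learner's quantile risk is half its zero-one risk.

Now clip each $p_k$ to $[0,1]$, and average over $k$ and over the past flips. Predicting $1$ with the resulting probability defines a stacker for the zero-one problem. Its expected excess risk is at most twice that of the weighted-average rule against the best single learner. The latter is therefore at least $\sqrt r/128$ in the worst case. An oracle with $s>1$ has no larger risk, so the same bound holds for every $s$. ∎
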